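# Exact Inverse Optimization of MILPs with Smoothed Features in Polylogarithmically Many Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven inverse optimization asks for $d$ objective weights under which $N$ observed solutions of mixed integer linear programs (MILPs) are all optimal. Gradient-based methods are known to find such weights in finite time, but the available iteration bounds are at least $N^2$ and can be exponential in $d$. We show that when the features carry Gaussian noise, a projected subgradient method needs a number of iterations that is polylogarithmic in both $d$ and $N$, and polynomial in the size of one forward problem and in the signal-to-noise ratio. The feasible regions are not perturbed, may have arbitrary real coefficients, and need satisfy no margin condition. The guarantee holds for all but a small fraction of sample sizes, and for every sample size for integer programs with polynomially bounded variables. It follows from an error bound for the set of consistent weights whose constant depends only polylogarithmically on $d$ and $N$.

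## 1. Introduction

Inverse optimization recovers the objective of a decision maker from past decisions. In this paper, observation $n$ consists of the feasible region $X_n\subset\mathbb R^p$ of an MILP, a feature matrix $F_n\in\mathbb R^{d\times p}$, and a solution

$$x^{(n)}\in\operatorname*{argmax}_{x\in X_n}\ \theta^{*\top}F_nx ,$$

where $\theta^*\in\Theta\subset\mathbb R^d$ is unknown. The data-driven inverse optimization problem (DDIOP) is to find weights that reproduce all $N$ observations. We call $\theta\in\Theta$ an *exact solution* if every $x^{(n)}$ is the unique maximizer of $\theta^\top F_nx$ on $X_n$. This excludes $\theta=0$, and it makes both the suboptimality loss and the prediction loss of features vanish.

Kitaoka (2024) proved that projected subgradient descent (PSGD) drives both losses to zero in $O(1/\gamma^2)$ iterations, where $\gamma$ is a margin of the data. On the simplex these bounds are always at least $N^2$ (Remark 4.4), and $\gamma$ can be exponentially small in $d$ (Kitaoka, 2026). Cutting-plane methods depend on the margin only logarithmically, but their iteration bounds are at least linear in $d$.

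Each iteration is a pass over the data that solves an MILP for every observation. The experiments of Kitaoka (2024) suggest that gradient methods are only mildly affected by the dimension. We therefore ask whether an exact solution can be reached in a number of passes that barely grows with either $d$ or $N$. We answer this affirmatively in a smoothed model, in which only the features are perturbed.

### Contributions

- For every distribution of bounded MILPs with smoothed features, and for most sample sizes, a subgradient method returns an exact solution after a number of iterations polylogarithmic in $d$ and $N$ (Theorem 4.1).
- For integer programs with polynomially bounded variables, no sample size is excluded. For arbitrary MILPs and every sample size, the bound is polynomial in $d$ and still polylogarithmic in $N$ (Theorem 4.2).
- Both results follow from an error bound (Theorem 4.3). Its main ingredient is a comparison inequality: a Gaussian-perturbed system of inequalities is well posed whenever its solution set has large Gaussian width, even if that set has no interior (Lemma 6.3).

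**Table 1.** Iterations needed for exact consistency. The parameters in the last row are defined in §3 and §4.

| Method | Data | Iteration bound |
|---|---|---|
| PSGD (Kitaoka, 2024, 2026) | any MILP with unique optima | $O(1/\gamma^2)$, at least $N^2$ |
| Cutting planes (Vaidya, 1996) | normalized consistent set of inradius $\varrho$ | $O(d\log(d/\varrho))$ |
| Perceptron (Blum and Dunagan, 2002) | smoothed explicit inequalities | $\tilde O(d^3N^2/(\sigma\delta)^2)$, noise level $\sigma$ |
| **This paper** | any MILP with smoothed features, most $N$ | $\mathrm{poly}(p,\nu,\kappa,\beta,1/\delta,\log dN)$ |

We review earlier work in §2, describe the model and the algorithm in §3, and state the results in §4. The argument is outlined in §5 and given in full in §6–§8.

## 2. Related Work

**First-order methods for inverse optimization.** The suboptimality loss of Mohajerin Esfahani et al. (2018) has been minimized by online methods since Bärmann et al. (2018), and regret $O(d)$ is now attainable efficiently (Cai et al., 2026). Turning such guarantees into exact consistency costs a power of the inverse margin. Mishra et al. (2024) measure inconsistency by the distances from predicted costs to shrunken normal cones, and give linear rates with data-dependent constants. Our loss is a variant of theirs that retains only the $d$ largest distances, as in top-$k$ losses (Fan et al., 2017). Our step size is that of Polyak (1969).

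**Decomposition.** Dong et al. (2022) minimize a sum of low-dimensional convex functions with a total number of oracle calls nearly linear in the sum of the dimensions. Their method is sequential and combines cutting planes with an interior-point method. We bound the number of passes, in each of which the observations are treated in parallel and coupled only through matrix–vector products.

**Smoothed analysis.** Our model follows Spielman and Teng (2004). Smoothed condition numbers of linear programs are polynomial in the numbers of variables and constraints (Dunagan et al., 2011). Isolation lemmas bound the stability of an optimal $0/1$ solution (Beier and Vöcking, 2006; Friedlander, 2026). Applied to $N$ observations, they give margins that are inverse polynomial in $N$.

**Gaussian designs.** Gordon's inequality underlies sharp results on random convex programs (Thrampoulidis et al., 2015) and on gradient methods for compressed sensing (Oymak et al., 2018). For one-bit measurements, Plan and Vershynin (2014) relate hyperplane tessellations to Gaussian width, and Matsumoto and Mazumdar (2022) prove fast convergence of a subgradient iteration to an approximate solution. We borrow the comparison and covering techniques of this literature.

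**Positioning of this paper.** Hoffman (1952) guarantees that some error bound holds for the DDIOP, and Kitaoka (2024) guarantees finite termination. To our knowledge, no earlier result makes either quantity polylogarithmic in $d$ and $N$ for general MILPs.

## 3. Problem Setup and Algorithms

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 3.1 (instances).** The pairs $(X_n,M_n)$ are independent and identically distributed. Each $X_n\subset\mathbb R^p$ is a finite union of polytopes, and its convex hull has at least two and at most $e^\nu$ vertices, where $\nu\ge1$. For some $\kappa\ge1$, all unit vectors $u,v$ and all $t\ge0$,

$$\Pr(|u^\top M_nv|>\kappa t)\le 2e^{-t^2/2}.$$

The observed feature matrix is $F_n=M_n+G_n$. The entries of the $G_n$ are standard Gaussian, independent of each other and of the pairs.

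**Assumption 3.2 (weights).** The set $\Theta$ is a polyhedral cone, and $\theta^*\in\Theta$ is a fixed unit vector. There are $\beta\ge1$ and a set $I$ of at least $\max(2,d/2)$ coordinates such that $\theta^*+u\in\Theta$ whenever $u$ is supported on $I$ and $\|u\|_\infty\le1/(\beta\sqrt d)$.

**Example 3.3.** A bounded MILP with $m\ge2$ inequalities, whose integer variables take at most $Q$ values each, has $\nu=O(p\log(mQ))$ whatever its coefficients are.

Scaling $F_n$ does not change the problem, so $\kappa$ is a signal-to-noise ratio. For noise of standard deviation $\sigma\le1$ we may take $\kappa=1/\sigma$ if the unperturbed matrix has norm at most $1$. The same value works if it has independent centered entries in $[-1,1]$.

Assumption 3.2 holds for $\Theta=\mathbb R^d$ with $\beta=1$. It holds for $\Theta=\mathbb R^d_+$, the cone over the simplex, when at least $\max(2,d/2)$ coordinates of $\theta^*$ are at least $1/(\beta\sqrt d)$.

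Almost surely, $x^{(n)}$ is a vertex of $\operatorname{conv}X_n$ and the unique optimum. Define its normal cone and a shrunken copy by

$$K_n=\{v: v^\top(x^{(n)}-x)\ge0\ \ \forall x\in X_n\},\qquad K_n^\lambda=\{v: v+b\in K_n\text{ whenever }\|b\|_1\le\lambda\}.$$

Let

$$\mathcal C_N^\lambda=\{\theta\in\Theta: F_n^\top\theta\in K_n^\lambda\text{ for }n\le N\},\qquad \mathcal C_N=\mathcal C_N^0 .$$

These sets are polyhedra, and for $\lambda>0$ every point of $\mathcal C_N^\lambda$ is an exact solution. We minimize the convex loss

$$\ell_\lambda(\theta)=\big\|\big(\operatorname{dist}(F_n^\top\theta,K_n^\lambda)\big)_{n\le N}\big\|_{(d)},\qquad \|y\|_{(d)}=\max_{|S|\le d}\Big(\frac1d\sum_{n\in S}y_n^2\Big)^{1/2}.$$

A *forward solve* maximizes a given linear function over $X_n$. Forward solves approximate each distance by a computation in $\mathbb R^p$.

**Lemma 3.4.** Let $0<\lambda\le1/2$. Suppose $K_n^\lambda$ contains a ball of radius $\lambda$ lying within distance $1/(4\lambda)$ of $v$. Using $O(p^3\log^2(pd/\lambda))$ forward solves and one projection onto an explicit polyhedron in $\mathbb R^p$, one can compute $y\ge0$ and $e\in\mathbb R^p$ with $|e|\le1$ such that

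$$e^\top(v-v')\ge y\ \ \text{for all }v'\in K_n^\lambda,\qquad \operatorname{dist}(v,K_n^\lambda)\le\max\Big(4y,\frac{\lambda}{4\sqrt{pd}}\Big).\tag{3.1}$$

The proof is in §8.

> **Algorithm 1.** Input: $\lambda>0$ and $\theta^1\in\Theta$. For $t=1,2,\dots$:
>
> 1. If $\theta^t\in\mathcal C_N^{\lambda/2}$, return $\theta^t$. This test takes $2p$ forward solves per observation.
> 2. For each $n$, compute $(y_n,e_n)$ by Lemma 3.4 with $v=F_n^\top\theta^t$.
> 3. Let $S$ index the $\min(d,N)$ largest $y_n$, and put $g=\sum_{n\in S}y_nF_ne_n$.
> 4. Set $\theta^{t+1}=\operatorname{Proj}_\Theta\big(\theta^t-\alpha_tg\big)$, where $\alpha_t=\sum_{n\in S}y_n^2/|g|^2$.

We call $\theta^1\in\Theta$ *admissible* if $|\theta^1|=1$ and $\theta^{1\top}\theta^*\ge\delta/d$. For $\Theta=\mathbb R^d_+$, the vector $(1,\dots,1)/\sqrt d$ is admissible. For $\Theta=\mathbb R^d$, a random unit vector or its negative is admissible with probability at least $1-\delta$, and the two can be run side by side.

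## 4. Main Results

Suppose Assumptions 3.1 and 3.2 hold. Draw $\bar N$ observations, let $0<\delta\le1/2$, and put

$$\Lambda=\frac{\kappa\beta p\nu\log(ed\bar N)}{\delta},\qquad \lambda=e^{-C\Lambda}.$$

The following statements hold for a sufficiently large absolute constant $C$.

### 4.1 Exact solvability in polylogarithmically many iterations

**Theorem 4.1.** With probability at least $1-\delta$, the following holds for all but at most $\delta\bar N$ of the sample sizes $N\in\{1,\dots,\bar N\}$. From every admissible initial point, Algorithm 1 applied to the first $N$ observations returns an exact solution within $\Lambda^C$ iterations.

Apart from Lemma 3.4 and the projection onto $\Theta$, an iteration costs $O(Ndp)$ arithmetic operations. For $\Theta=\mathbb R^d$ or $\mathbb R^d_+$, with the other parameters fixed, the total work is thus nearly linear in $Nd$.

**Theorem 4.2.** Let $N=\bar N$. With probability at least $1-\delta$, from every admissible initial point Algorithm 1 returns an exact solution

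- (A) within $(d\Lambda)^C$ iterations;
- (B) within $(D\Lambda)^C$ iterations, provided that in each $\operatorname{conv}X_n$ the largest distance between two distinct vertices is almost surely at most $D$ times the smallest.

Part (B) covers all integer programs with variables in $\{0,\dots,Q\}$, with $D=Q\sqrt p$.

### 4.2 The error bound

Say that the *error bound holds at $N$ with constant $H$* if

$$\operatorname{dist}(\theta,\mathcal C_N^\lambda)\le H\,\ell_\lambda(\theta)\qquad\text{for all }\theta\in\Theta\text{ with }\theta^\top\theta^*\ge\delta/d .$$

**Theorem 4.3.** With the probabilities and for the sample sizes stated in Theorems 4.1, 4.2(A) and 4.2(B), the error bound holds with $H=\Lambda^{O(1)}$, $(d\Lambda)^{O(1)}$ and $(D\Lambda)^{O(1)}$, respectively.

**Remark 4.4.** No estimate of $\gamma$ can give these results through the bounds of Kitaoka (2024). Let $L_{\rm sub}$ be the Lipschitz constant used there. For each $n$, choose a vertex $a_n\ne a^{(n)}=F_nx^{(n)}$ of $\operatorname{conv}F_nX_n$. Changing one observation at a time in the definition of $\gamma$ gives, on the simplex,

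$$\gamma\le\frac1N\max_\theta\min_n\theta^\top(a^{(n)}-a_n)\le\frac1N\Big|\frac1N\sum_n(a^{(n)}-a_n)\Big|\le \frac{L_{\rm sub}}N .$$

The bounds stated there for square-root step sizes and step lengths exceed $(L_{\rm sub}/\gamma)^2\ge N^2$.

## 5. Proof Overview / Intuition

The cone $\mathcal C_N$ can be extremely thin. When $X_n$ has many vertices, the condition $F_n^\top\theta\in K_n$ may behave like a system of equations. We therefore measure the size of $\mathcal C_N$ by Gaussian width, which can be large for a set with no interior.

Let $a(N)$ be the largest radius at which the consistent directions leaving $\theta^*$ have Gaussian width at least $\varepsilon\sqrt d$. The proof has three steps.

1. At radius $a(N)$ the constraints are well posed. This follows by applying Gordon's inequality twice, in opposite directions.
2. Beyond radius $a(N-m)$, the directions consistent with the first $N-m$ observations have a small net. The next $m$ observations eliminate all of them, even when $m$ is a small fraction of $\bar N$.
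3. Hence the error bound at $N$ is governed by the ratio $a(N-m)/a(N)$. The function $a$ is monotone and ranges over few dyadic scales, so this ratio equals $1$ for most $N$.

The following heuristic, which the proofs do not use, explains why some sample sizes are excluded. If $M_n=0$ and $X_n$ is a very fine regular polygon, each observation acts as one Gaussian linear equation on $\theta^{*\perp}$. For $N$ close to $d$ the system is nearly square, and its condition number is of order $d$.

## 6. Technical Lemmas

### 6.1 Conventions

Fix a large absolute constant $C_0$ and put

$$L=\log\frac{e\kappa\beta p\nu d\bar N}{\delta},\qquad B=C_0\kappa\beta\sqrt{p+L},\qquad \zeta=e^{-C_0L},\qquad\rho_0=\zeta e^{-2\nu}.$$

The *grid* is the set of radii $2^{-j}B^{-2}$, $j\ge0$, that are at least $r_{\min}=\rho_0/(2B^4\sqrt d)$. It has $J=O(\nu+L)$ elements. Since $L\le2\Lambda$, the choice of $\lambda$ in §4 gives $\lambda\le\rho_0r_{\min}\delta/d$.

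An event is *negligible* if it has probability $O(\zeta)$. We will discard $O(d\bar N^2J)$ such events, whose total probability is at most $\delta/2$ when $C_0$ is large. We use standard facts from Vershynin (2018): Chernoff bounds, Gaussian concentration, sums of sub-Gaussian variables, and nets.

For a cost vector $v$, let $\rho(v)$ be its distance to the set of costs with more than one optimal vertex in $\operatorname{conv}X_n$. The function $\rho$ is $1$-Lipschitz. If $v$ has the unique optimum $\hat x$, with normal cone $K(v)$, then

$$\rho(v)=\operatorname{dist}(v,\partial K(v))=\min_{\text{vertices }x\ne\hat x}\frac{v^\top(\hat x-x)}{|\hat x-x|}.$$

Put $\rho_n=\rho(F_n^\top\theta^*)$ and $q(t)=\Pr(\rho_n\le t)$. Given $(X_n,M_n)$, the cost $F_n^\top\theta^*$ is Gaussian with identity covariance, and the ties lie in at most $e^{2\nu}$ hyperplanes. So $q$ is continuous and $q(t)\le e^{2\nu}t$.

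For a fixed unit vector $u$, a net in $\mathbb R^p$ shows that each of $|M_n^\top u|$ and $|G_n^\top u|$ exceeds $B$ with probability at most $\zeta$.

Write $F_S=[F_n]_{n\in S}$. For fixed $S$ with $|S|\le d$ and unit vectors $u,z$, the variable $u^\top F_Sz$ is a sum of independent terms of sub-Gaussian norm $O(\kappa|z_n|)$. Its mean is $O(\kappa\sqrt d)$, and its centered part has sub-Gaussian norm $O(\kappa)$. Take a union bound over $S$ and over $1/4$-nets for $u$ and $z$, which is $e^{O(d(p+L))}$ choices in all. Outside negligible events we obtain

$$\|F_S\|\le B\sqrt d\quad\text{for all }|S|\le d,\qquad\qquad \rho_n\ge\rho_0\quad\text{for all }n\le\bar N.\tag{6.1}$$

All conclusions below are intersected with the event (6.1); we never condition on it.

**Lemma 6.1.** Let $f$ be convex on $\mathbb R^k$, and put $\Phi(x)=x+\nabla f(x)$. Let $A$ be a Borel set of differentiability points on which $|\nabla f(x)|\le s$ and $x^\top\nabla f(x)\le b$. For a standard Gaussian vector $g$,

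$$\Pr(g\in\Phi(A))\ge e^{-b-s^2/2}\Pr(g\in A).$$

*Proof.* Monotonicity of $\nabla f$ gives $|\Phi(x)-\Phi(x')|\ge|x-x'|$. Hence $\Phi$ is injective and does not decrease the volume of any subset of $A$. The Gaussian density at $\Phi(x)$ is at least $e^{-b-s^2/2}$ times the density at $x$. ∎

### 6.2 A deterministic criterion

Let $K_n^*$ be the dual cone of $K_n$. Let $Z_N$ be the compact set of unit vectors $z=(z_n)\in\prod_{n\le N}K_n^*$ with at most $d$ nonzero blocks, and write $Fz=\sum_nF_nz_n$. Define

$$U_N(r)=\{u\perp\theta^*:\ |u|=1,\ \theta^*+ru\in\mathcal C_N\}.$$

This set shrinks as $N$ or $r$ grows. The next lemma adapts the argument of Robinson (1975).

**Lemma 6.2.** Let $a\ge r_{\min}$ and $\chi>0$, and suppose that

- (i) $\big|\theta/|\theta|-\theta^*\big|\le R$ for every nonzero $\theta\in\mathcal C_N$;
- (ii) for every $z\in Z_N$ there is $\theta'\in\Theta$ with $|\theta'-\theta^*|\le a$ and $\theta'^\top Fz\ge\chi a\sqrt d$.

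Then the error bound holds at $N$ with $H=(2+R/a)/\chi$. Condition (i) always holds with $R=2$, and it holds with $R=r$ if $U_N(r)=\emptyset$.

*Proof.* Let $\theta\in\Theta$ satisfy $\theta^\top\theta^*\ge\delta/d$. Let $\bar\theta$ be its projection onto $\mathcal C_N^\lambda$, and put $w=\bar\theta-\theta$. By Carathéodory's theorem, $w$ is a nonnegative combination of at most $d$ inner normals of constraints active at $\bar\theta$. Thus $w=Fz+\xi$, where:

- $z$ has at most $d$ nonzero blocks;
- each $z_n\in K_n^*$ is an inner normal of $K_n^\lambda$ at $F_n^\top\bar\theta$;
- $\xi$ lies in the dual cone of $\Theta$, and $\xi^\top\bar\theta=0$.

Consequently

$$|w|^2=\sum_nz_n^\top F_n^\top(\bar\theta-\theta)-\xi^\top\theta\le\sum_n|z_n|\operatorname{dist}(F_n^\top\theta,K_n^\lambda)\le\sqrt d\,|z|\,\ell_\lambda(\theta).\tag{6.2}$$

We may assume $z\ne0$. Since $w^\top\theta^*\ge0$, we have $|\bar\theta|\ge\bar\theta^\top\theta^*\ge\delta/d$. By (6.1), the point $(\lambda/\rho_0)\theta^*$ lies in $\mathcal C_N^\lambda$. Hence

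$$w^\top\bar\theta\le(\lambda/\rho_0)\,w^\top\theta^*\le a\,|w|\,|\bar\theta|.$$

Apply (ii) to $z/|z|$, and then use (i):

$$\chi a\sqrt d\,|z|\le w^\top\theta'\le \frac{w^\top\bar\theta}{|\bar\theta|}+|w|\,\Big|\theta'-\frac{\bar\theta}{|\bar\theta|}\Big|\le(2a+R)|w| .$$

Together with (6.2), this gives $|w|\le H\ell_\lambda(\theta)$.

Finally, suppose $U_N(r)=\emptyset$ and $\alpha\theta^*+u\in\mathcal C_N$ with $0\ne u\perp\theta^*$. If $|u|>r\alpha$, adding a positive multiple of $\theta^*$ and rescaling would give $u/|u|\in U_N(r)$. So $|u|\le r\alpha$. Also $-\theta^*\notin\mathcal C_N$, because $X_1$ is not a single point. Every nonzero point of $\mathcal C_N$ therefore makes an angle at most $r$ with $\theta^*$. ∎

### 6.3 Wide solution sets are well posed

Let $\omega(U)=\mathbb E\max_{u\in U}g^\top u$ denote the Gaussian width, with $\omega(\emptyset)=-\infty$.

We use the following form of Gordon's inequality (Gordon, 1988, Lemma 3.1, integrated over the threshold). Let $T$ and $Z$ be nonempty compact sets of unit vectors, and let $\psi$ be continuous on $T\times Z$. Let $G$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors. Then

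$$\mathbb E\min_{z\in Z}\max_{u\in T}\,[u^\top Gz+\psi(u,z)]\ \ge\ \mathbb E\min_{z\in Z}\max_{u\in T}\,[g^\top u+h^\top z+\psi(u,z)].\tag{6.3}$$

Exchanging the roles of $u$ and $z$ and changing signs gives

$$\mathbb E\max_{u\in T}\min_{z\in Z}\,[u^\top Gz+\psi(u,z)]\ \le\ \mathbb E\max_{u\in T}\min_{z\in Z}\,[g^\top u+h^\top z+\psi(u,z)].\tag{6.4}$$

**Lemma 6.3.** In this setting, let $T\subset\mathbb R^k$. Put $f(u,z)=u^\top Gz+\psi(u,z)$ and $U=\{u\in T:\min_zf(u,z)\ge0\}$. For any $\varepsilon,s>0$, with probability at least $1-2e^{-s^2/2}$,

$$\min_{z\in Z}\max_{u\in T}f(u,z)\ \ge\ \varepsilon\,\omega(U)-\tfrac12\varepsilon^2\sqrt k-2s .$$

*Proof.* Let $\Gamma(G)$ be the left side, and let $\Psi$ be the right side of (6.4). By (6.3) and the inequality $\min\max\ge\max\min$, we have $\mathbb E\Gamma\ge\Psi$.

Take an independent standard Gaussian vector $g'$, and define

$$\Xi(G)=\mathbb E_{g'}\max_{u\in T}\big[\varepsilon g'^\top u+\min_zf(u,z)\big].$$

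Restricting the maximum to $U$ gives $\Xi\ge\varepsilon\,\omega(U)$. Now apply (6.4) conditionally on $g'$. Since $g+\varepsilon g'$ has the law of $\sqrt{1+\varepsilon^2}\,g$,

$$\mathbb E\,\Xi\le\Psi+(\sqrt{1+\varepsilon^2}-1)\,\mathbb E|g|\le\mathbb E\Gamma+\tfrac12\varepsilon^2\sqrt k .$$

Both $\Gamma$ and $\Xi$ are $1$-Lipschitz in $G$ for the Frobenius norm. By Gaussian concentration, $\Gamma\ge\mathbb E\Gamma-s$ and $\Xi\le\mathbb E\,\Xi+s$ with the stated probability. ∎

**Corollary 6.4.** Fix $N$, $a$ and $\varepsilon$, and suppose $d\ge CL/\varepsilon^4$. Outside a negligible event, $\omega(U_N(a))\ge\varepsilon\sqrt d$ implies condition (ii) of Lemma 6.2 with $\chi=\varepsilon^2/4$.

*Proof.* Condition on all $X_n$, $M_n$ and $G_n^\top\theta^*$. This fixes $Z_N$, while the components of the $G_n$ in $\theta^{*\perp}$ still form a standard Gaussian matrix. Apply Lemma 6.3 with $Z=Z_N$, $s=\sqrt{2\log(1/\zeta)}$, and

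$$T=\{u\perp\theta^*:|u|=1,\ \theta^*+au\in\Theta\},\qquad f(u,z)=(\theta^*+au)^\top Fz/a .$$

If $T$ is empty there is nothing to prove. Otherwise $U\supset U_N(a)$, so $\min_z\max_uf\ge\frac12\varepsilon^2\sqrt d-2s\ge\frac14\varepsilon^2\sqrt d$. ∎

### 6.4 Fresh observations eliminate narrow sets

The matrix $M_n$ could push the costs into their normal cones along some direction $u$. The next lemma shows that the randomness of the true cost prevents this from protecting $u$.

**Lemma 6.5.** For a fixed unit vector $u\perp\theta^*$ and $0<r\le B^{-2}$,

$$\Pr\big(\operatorname{dist}(F_n^\top(\theta^*+ru),K_n)>r/B\big)\ge c\,q(r)-C\zeta .$$

*Proof.* Condition on $(X_n,M_n)$, and put $\mu=M_n^\top u$ and $\bar v=M_n^\top\theta^*$. At a cost of $\zeta$, assume $|\mu|\le B$. The true cost is $v\sim\mathcal N(\bar v,I)$. The new cost is $b=v+r(\mu+g)$, where $g=G_n^\top u$ is independent of $v$.

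Let $b'=v+r(\mu+g')$, with $g'$ an independent copy of $g$. Ties have probability zero, so $b,b'\in K(v)$ almost surely implies $b'\in K(b)$. Therefore

$$2\Pr(b\notin K(v))\ge\Pr(b'\notin K(b)).\tag{6.5}$$

The law of $b$ is $\mathcal N(\bar v+r\mu,(1+r^2)I)$. On the ball of radius $B$ about $\bar v$, the ratio of its density to that of $v$ is at least

$$\exp(-pr^2/2-rB^2-r^2B^2/2)\ge e^{-2}.$$

So the event $A=\{\rho(b)\le r,\ |b-\bar v|\le B\}$ has probability at least $e^{-2}(\Pr(\rho(v)\le r)-\zeta)$.

Given $b$, the vector $b'-b=r(g'-g)$ is Gaussian, with mean $-r^2(b-\bar v-r\mu)/(1+r^2)$ and covariance at least $r^2I$. On $A$, this mean has norm at most $2r^2B\le r$. Also on $A$, some half-space containing $K(b)$ has its boundary within distance $r$ of $b$. Thus $\Pr(b'\notin K(b)\mid b)\ge\Pr(\mathcal N(0,1)>2)$ on $A$, and (6.5) gives

$$\Pr(b\notin K(v))\ge c\,(\Pr(\rho(v)\le r)-\zeta).$$

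Finally, condition on $v$, and let $K'$ be the closed convex set of $g$ for which $b\in K(v)$. Apply Lemma 6.1 to $f=\operatorname{dist}(\cdot,K')/B$ on the set $\{g\notin K',\ |g|\le B\}$. The map $\Phi$ increases the distance to $K'$ by $1/B$, so

$$\Pr(\operatorname{dist}(b,K(v))>r/B\mid v)\ge e^{-2}\big(\Pr(b\notin K(v)\mid v)-\zeta\big).$$

Averaging completes the proof. ∎

**Lemma 6.6.** There is an absolute constant $C_1$ with the following property. Let $1\le k\le d$ be an integer and let $r\le B^{-2}$. Let $V$ be a set of unit vectors in $\theta^{*\perp}$ that is independent of $m\le\bar N$ given observations. Suppose $V$ contains a $\tau$-net of size $n_V$, where $\tau=\sqrt{k/d}/(2B^2)$, and

$$m\,q(r)\ge C_1(k+L+\log n_V).$$

Then, outside a negligible event, no point $\theta^*+ru$ with $u\in V$ is consistent with all $m$ observations.

*Proof.* Fix a net point $u$, and count the observations whose distance in Lemma 6.5 exceeds $r/B$. For large $C_1$, the expected count is at least $8(k+\log(n_V/\zeta))$. By a Chernoff bound and a union bound, with probability at least $1-\zeta$ every net point has a set $S$ of $k$ such observations.

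Suppose $\theta^*+ru'$ were consistent and $|u-u'|\le\tau$. Then (6.1) would give

$$r\sqrt k/B<r\,|F_S^\top(u-u')|\le rB\sqrt d\,\tau=r\sqrt k/(2B),$$

a contradiction. ∎

### 6.5 The consistent set is wide at some scale

Let $t_0$ be the largest $t\le B^{-2}$ with $\bar Nq(t)\le d/B^2$. Then $t_0\ge\rho_0/B^2$, so the grid contains a radius $a_0\in[t_0/(2B^2),\,t_0/B^2]$. By continuity of $q$,

$$t_0<B^{-2}\quad\Longrightarrow\quad\bar Nq(t_0)=d/B^2.\tag{6.6}$$

**Lemma 6.7.** If $d\ge CpL$, then $\omega(U_{\bar N}(a_0))\ge\sqrt d/4$ outside a negligible event.

*Proof.* The set $S_0=\{n:\rho_n\le t_0\}$ has expected size at most $d/B^2$. By a Chernoff bound, $|S_0|\le d/(10p)$ outside a negligible event.

Fix the data. Let $E$ be the space of vectors that are supported on $I$, orthogonal to $\theta^*$, and annihilated by $F_n^\top$ for all $n\in S_0$. Then $\dim E\ge d/2-1-d/10\ge d/3$.

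Let $g_E$ be the projection onto $E$ of a standard Gaussian vector $g$. With probability at least $1/2$,

$$|g_E|\ge\sqrt d/2,\qquad\|g_E\|_\infty\le C\sqrt L,\qquad|F_n^\top g_E|\le C\|F_n\|\sqrt{p+L}\ \text{ for all }n,$$

where $C$ does not depend on $C_0$. On this event, $u=g_E/|g_E|$ satisfies $|F_n^\top u|\le B^2$ and $a_0\|u\|_\infty\le1/(\beta\sqrt d)$. Hence $\theta^*+a_0u\in\Theta$. The costs of observations in $S_0$ do not move, and the other costs move by at most $t_0<\rho_n$. Therefore $u\in U_{\bar N}(a_0)$, and $g^\top u\ge\sqrt d/2$.

The function $g\mapsto\max_{u\in U_{\bar N}(a_0)}g^\top u$ is $1$-Lipschitz, so its variance is at most $1$. It has a median of at least $\sqrt d/2$, so its mean is at least $\sqrt d/2-1\ge\sqrt d/4$. ∎

## 7. Proof of Theorem 4.3

### 7.1 Most sample sizes, in high dimension

Put $\eta=\delta/J$ and $\varepsilon=c\eta/B^4$, with $c$ small. In this subsection assume

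$$d\ge CL/\varepsilon^4.\tag{7.1}$$

Call $(N,r)$ *wide* if $\omega(U_N(r))\ge\varepsilon\sqrt d$. Let $a(N)$ be the largest grid radius $r$ for which $(N,r)$ is wide. By Lemma 6.7 it exists, and $a(N)\ge t_0/(2B^2)$. The function $a$ is nonincreasing.

Apply Corollary 6.4 to every $N\le\bar N$ and every grid radius. Then condition (ii) of Lemma 6.2 holds at every $N$, with $a=a(N)$ and $\chi=\varepsilon^2/4$. It remains to bound $R/a$.

If $t_0=B^{-2}$, then $R=2$ gives $R/a\le4B^4$ for every $N$. So suppose $t_0<B^{-2}$. By (6.6) and (7.1), $\bar N\ge d/B^2\ge2/\eta$. Put $m=\lfloor\eta\bar N\rfloor\ge\eta\bar N/2$.

**Claim.** Fix $N'\le\bar N-m$ and a grid radius $r\ge t_0$. Outside a negligible event, if $(N',r)$ is not wide, then $U_{N'+m}(r)=\emptyset$.

To prove the claim, condition on the first $N'$ observations and put $V=U_{N'}(r)$, which we may assume nonempty. By (6.6), $m\,q(r)\ge\eta d/(2B^2)$. Let $k=\lfloor\eta d/(6C_1B^2)\rfloor$, which is at least $L$ by (7.1). Sudakov's inequality states that $V$ has a $\tau$-net with $\log n_V\le C\omega(V)^2/\tau^2$. With $\tau$ as in Lemma 6.6,

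$$\log n_V\le C\varepsilon^2d\cdot\frac{4B^4d}{k}\le \frac{C\varepsilon^2B^6d}{\eta}\le\frac{\eta d}{6C_1B^2},$$

by the choice of $\varepsilon$. Lemma 6.6, applied to the next $m$ observations, proves the claim.

Discard the negligible events of the claim for all pairs $(N',r)$. Call $N$ *exceptional* if $N\le m$ or $a(N-m)\ne a(N)$. The function $a$ changes value at most $J-1$ times, so at most $Jm\le\delta\bar N$ sample sizes are exceptional.

Let $N$ be any other sample size, and put $a=a(N)$.

- If $a=B^{-2}$, take $R=2$.
- Otherwise, let $r$ be the smallest grid radius with $r\ge\max(2a,t_0)$. Then $r\le4B^2a$, and $(N-m,r)$ is not wide. By the claim, $U_N(r)=\emptyset$, so we may take $R=r$.

In every case $R/a\le4B^4$. Lemma 6.2 gives

$$H\le CB^4/\varepsilon^2\le CB^{12}J^2/\delta^2=\Lambda^{O(1)}.$$

### 7.2 Every sample size, with a polynomial in $d$

The argument here is an anti-concentration estimate in the spirit of Nazarov (2003) and Dunagan et al. (2011).

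Fix $N$, a grid radius $r$, and orthonormal coordinates on $\theta^{*\perp}$. For a coordinate $i$ and a sign, let

$$T=\{u\perp\theta^*:|u|\le1,\ \theta^*+ru\in\Theta,\ u_i=\pm1/\sqrt d\}.$$

When $T$ is nonempty, define

$$W=\min_{z\in Z_N}\max_{u\in T}\ (\theta^*+ru)^\top Fz/r .$$

Condition on everything except the $i$-th row of the noise in these coordinates. Because $u_i$ is constant on $T$, we can write

$$-\sqrt d\,W=f(g),\qquad f(g)=\max_{z\in Z_N}\,[g^\top z-\psi(z)].$$

Here $g\in\mathbb R^{Np}$ is that row up to sign, and $\psi$ is a fixed continuous function. Wherever $f$ is differentiable, $\nabla f(g)\in Z_N$. Since $f$ is convex and $1$-Lipschitz, $f(g+s\nabla f(g))=f(g)+s$ for $s\ge0$.

Let $A$ be the set of differentiability points with $-t<f(g)\le0$ and $\max_n|g_n|\le B$. On $A$ we have $g^\top\nabla f(g)\le B\sqrt d$. Consider the maps $g\mapsto g+jt\nabla f(g)$ for the integers $0\le j\le1/(tB\sqrt d)$. They send $A$ to disjoint sets, each of probability at least $e^{-2}\Pr(A)$ by Lemma 6.1. Hence $\Pr(A)\le e^2tB\sqrt d$.

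Choose $t=\delta^2/(60Bd^{3/2}J)$, and take a union bound over the at most $2dJ$ choices of radius, coordinate and sign. Apart from negligible events, with probability at least $1-\delta^2/4$ every nonnegative $W$ is at least $t/\sqrt d$.

Let $a$ be the largest grid radius with $U_N(a)\ne\emptyset$. It exists: by (6.1), at the smallest grid radius $U_N$ contains every unit vector that is supported on $I$ and orthogonal to $\theta^*$.

A vector in $U_N(a)$ has a coordinate of absolute value at least $1/\sqrt d$. Shrinking the vector shows that the corresponding $W$ is nonnegative, and hence at least $t/\sqrt d$. So (ii) holds with $\chi=t/d$. Condition (i) holds with $R=2a$ if $a<B^{-2}$, and with $R=2=2B^2a$ otherwise. Therefore

$$H\le CB^3d^{5/2}J/\delta^2=(d\Lambda)^{O(1)}.$$

This proves the second assertion of Theorem 4.3.

It also completes the first. If (7.1) fails, then $d\le\Lambda^{O(1)}$, so the last bound is $\Lambda^{O(1)}$. By Markov's inequality, and apart from negligible events, it fails for more than $\delta\bar N$ sample sizes with probability at most $\delta/4$.

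### 7.3 Every sample size, for separated vertices

Assume the hypothesis of Theorem 4.2(B). We first show that

$$q(t)\le24D\,(t/r)\,q(r)+\zeta\qquad\text{for }0<t\le r\le B^{-2}.\tag{7.2}$$

We use the contact map from the Alexandrov–Bakelman–Pucci estimate. Condition on $(X_n,M_n)$; it suffices to prove (7.2) for the conditional law. Translating and scaling $X_n$ does not change $\rho$. So assume that its vertices have norm at most $D$ and mutual distances at least $1$.

Let $f(v)=4t\max_x(v^\top x+2t|x|^2)$, the maximum being over vertices, and let $\hat x$ be the maximizer. Then $\Phi(v)=v+\nabla f(v)=v+4t\hat x$ satisfies, for every vertex $x$,

$$\Phi(v)^\top(\hat x-x)\ge2t|\hat x-x|^2.$$

Thus $\rho(\Phi(v))\ge2t$, and $\Phi$ moves points by at most $s=4Dt$.

If $s>r$, then (7.2) is trivial. Otherwise put $k=\lfloor r/s\rfloor$. For $0\le j<k$, the map $\Phi$ sends $\{\rho\le js\}$ into $\{t<\rho\le(j+1)s\}$. Apply Lemma 6.1 within distance $B$ of the mean cost, and use $e^{-sB-s^2/2}\ge1-2sB$:

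$$q((j+1)s)-q(t)\ge q(js)-2sB\,q(r)-\zeta .$$

Summing over $j$ gives $k\,q(t)\le3q(r)+k\zeta$. Since $k\ge r/(2s)$, this proves (7.2).

By §7.2 we may assume $d\ge CB^2L$. Lemma 6.7 and Corollary 6.4 with $\varepsilon=1/4$ give (ii) with $a=a_0$ and $\chi=1/64$. Put $r=C_2DB^2L\,t_0$, with $C_2$ large.

- If $r>B^{-2}$, take $R=2\le2B^2r$.
- Otherwise, (6.6) and (7.2) give $Nq(r)\ge C_2dL/48$. Apply Lemma 6.6 with $k=d$ and with $V$ the whole unit sphere of $\theta^{*\perp}$, for which $\log n_V\le d\log(6B^2)\le CdL$. It gives $U_N(r)=\emptyset$, so we may take $R=r$.

In both cases $H\le CDB^6L=(D\Lambda)^{O(1)}$. This completes the proof of Theorem 4.3. ∎

## 8. Proofs of Lemma 3.4 and Theorems 4.1 and 4.2

**Proof of Lemma 3.4.** To test a point $v'$ against $K_n^\lambda$, solve the forward problem at the $2p$ vertices of the $\ell_1$-ball of radius $\lambda$ about $v'$. This either confirms $v'\in K_n^\lambda$ or produces a separating inequality.

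For $t\le1/\lambda$, run the ellipsoid method (Grötschel et al., 1988) on the intersection of $K_n^\lambda$ with the ball of radius $t$ about $v$. Stop when a point is found, or when the ellipsoid has less volume than a ball of radius $t\lambda^2/2$. This takes $O(p^2\log(1/\lambda))$ steps.

Suppose no point is found, and let $P\supset K_n^\lambda$ be the polyhedron defined by the inequalities obtained from forward solves. We claim that $\operatorname{dist}(v,P)>t/2$. Otherwise, combine a point of $P$ within distance $t/2$ of $v$ with the assumed ball, giving the ball weight $t\lambda/2$. The result is a ball of radius $t\lambda^2/2$ that lies in $P$ and within distance $t$ of $v$. It is contained in the final ellipsoid, a contradiction.

Start with $t=\lambda/(4\sqrt{pd})$, and double $t$ until a point is found. By the claim, $t$ never exceeds $1/\lambda$. If the first run succeeds, return $y=0$ and $e=0$. Otherwise, let $v''$ be the projection of $v$ onto the polyhedron of the last unsuccessful run, and return $y=|v-v''|$ and $e=(v-v'')/y$. For the final $t$ we have $\operatorname{dist}(v,K_n^\lambda)\le t<4y$. The first inequality in (3.1) is the optimality condition for the projection. ∎

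**Proof of Theorems 4.1 and 4.2.** Suppose (6.1) holds and the error bound holds at $N$ with constant $H$. Note that $\theta^*\in\mathcal C_N^\lambda$. We maintain the invariants

$$|\theta^t-\theta^*|\le2,\qquad\theta^{t\top}\theta^*\ge\delta/d .$$

The first ensures that Lemma 3.4 applies, since $K_n^\lambda$ contains the ball of radius $\rho_0/2$ about $F_n^\top\theta^*$.

Suppose the algorithm does not stop at time $t$. Then some $F_n^\top\theta^t$ lies outside $K_n^{\lambda/2}$, and hence at distance at least $\lambda/(2\sqrt p)$ from $K_n^\lambda$. Thus $\ell_\lambda(\theta^t)\ge\lambda/(2\sqrt{pd})$. By (3.1),

$$\ell_\lambda(\theta^t)\le4\|y\|_{(d)}+\frac{\lambda}{4\sqrt{pd}},\qquad\text{so}\qquad\ell_\lambda(\theta^t)\le8\|y\|_{(d)} .$$

Put $Y=\sum_{n\in S}y_n^2=d\|y\|_{(d)}^2>0$. For every $\theta'\in\mathcal C_N^\lambda$, (3.1) gives $g^\top(\theta^t-\theta')\ge Y$, and (6.1) gives $|g|^2\le B^2dY$. Projection is nonexpansive, so

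$$|\theta^{t+1}-\theta'|^2\le|\theta^t-\theta'|^2-\frac{Y^2}{|g|^2}\le|\theta^t-\theta'|^2-\frac{\ell_\lambda(\theta^t)^2}{64B^2}.\tag{8.1}$$

Taking $\theta'=\theta^*$ preserves the first invariant. For the second, $F_n^\top\theta^*$ is a recession direction of $K_n^\lambda$, so (3.1) forces $e_n^\top F_n^\top\theta^*\le0$. Hence $g^\top\theta^*\le0$. Projection onto the cone $\Theta$ adds a vector of its dual cone, and so cannot decrease the inner product with $\theta^*$.

Let $\Delta_t=\operatorname{dist}(\theta^t,\mathcal C_N^\lambda)$. At every iteration that does not stop, (8.1) and the error bound give

$$\Delta_{t+1}^2\le\Big(1-\frac1{64B^2H^2}\Big)\Delta_t^2,\qquad\Delta_t\ge\frac{\lambda}{16B\sqrt{pd}} .$$

Since $\Delta_1\le2$, the algorithm stops within $O(B^2H^2\log(1/\lambda))$ iterations. Its output lies in $\mathcal C_N^{\lambda/2}$, so it is an exact solution. Substituting the three values of $H$ from Theorem 4.3 proves both theorems. ∎

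## 9. Conclusion

With smoothed features, exact inverse optimization of arbitrary bounded MILPs takes, for most sample sizes, a number of gradient steps polylogarithmic in the numbers of weights and observations. The rate is governed by the Gaussian width of the consistent set, and the margin enters only through its logarithm.

The result has three limitations. The exponents are large, and we have not optimized them or run experiments. The noise is essential to the proof, so fixed features such as $F_n=I$ are not covered. The observed decisions must also be exactly optimal. It remains open whether PSGD on the plain suboptimality loss, with one forward solve per observation and a suitable learning rate, attains a comparable bound.
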